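# The Cost of Model Selection in Reinforcement Learning Is Linear in the Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model selection for Markov decision processes (MDPs) that are learned along a single trajectory, without resets. The learner receives nested families of transition kernels and is not told which of them contain the true kernel. An oracle that knows the smallest such family, of complexity $d_*$, has regret $\tilde O(c\,d_*\sqrt T)$ whatever the diameter is, where $c$ bounds the bias span. We give an algorithm with regret $\tilde O(c\,d_*\sqrt T+d_*^3(c+D))$, where $D$ bounds the diameter. It needs no separability assumption, and the bound does not depend on the larger families. For nested linear mixture MDPs, this replaces the $d_*^2\sqrt T$ rate of regret balancing by the optimal $d_*\sqrt T$. We also prove that the linear dependence on $D$ cannot be improved. For $c=1$, model selection is free up to logarithms once $\sqrt T\ge d_*^2D$, and it squares the dimension while $\sqrt T\ll D$.

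## 1 Introduction

In *model selection*, a learner is given families of transition kernels $\mathcal P_1\subset\dots\subset\mathcal P_M$. It should do as well as an oracle that knows the smallest family $\mathcal P_{m^*}$ containing the true kernel $P^*$.

For episodic MDPs with general function approximation, Ghosh and Ray Chowdhury [1] match the oracle up to an additive term that is logarithmic in the horizon $T$. They assume *separability*: every kernel of a non-realizable family mispredicts values by a fixed margin. Their additive term depends on this margin and on the entropy of the largest family, and they ask whether the assumption can be removed. The general methods that avoid it, corralling [5] and regret balancing [6,7], turn an oracle rate $d_*\sqrt T$ into $d_*^2\sqrt T$.

We ask what an additive cost must depend on when there is no margin. To answer this we drop the episodes, since free resets hide the relevant quantity. That quantity is the time needed to return to a fixed state, which is at most the diameter.

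A learner that can return to a fixed state can repeat an experiment. Repetition makes testing a small family much cheaper than learning a large one. Without repetition, the state can record the evidence collected so far and the dynamics can cancel it, so testing becomes as hard as learning. The oracle has nothing to test and is unaffected.

### 1.1 Our Contributions

- **An oracle inequality without separability or resets (Theorem 1).** Our algorithm, *Audited Model Selection* (`AMS`), has regret
$$\tilde O\big(c\,d_*\sqrt T+\min\{d_*^3(c+D),\;c\,d_*^2\sqrt T\}\big).$$
For episodes of length $H$, this gives $\tilde O(Hd_*\sqrt T+Hd_*^3)$.
- **The diameter is necessary (Theorem 2).** There are two nested linear mixture families with bias span one, of dimensions $1$ and at most $d+2$, with the following property. Regret $B\le D/32$ on the first forces regret $\Omega(\min\{T,d^2T/B\})$ on the second. Hence an additive cost $\mathrm{poly}(d_*)D^\gamma$ is impossible for every $\gamma<1$.

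Our complexity $d_*$ bounds both the metric entropy and the eluder dimension over *averages* of inputs. For linear mixtures it is the dimension, up to logarithms. For other families it can exceed the complexity used in [1]. The results are statistical, and we do not claim that `AMS` is computationally efficient.

**Notation.** We write $(PV)(s,a)=\int V(s')P(ds'|s,a)$ and $\|P\|_{\infty,1}=\sup_{s,a}\|P(\cdot|s,a)\|_1$. We fix $T\ge2$ and $\delta\in(0,1/6)$, and put $\iota=\lceil4\log_2(T/\delta)\rceil$. The symbols $C$ and $\lesssim$ stand for absolute constants, and $\tilde O$ hides powers of $\iota$.

### 1.2 Related Work

**Model Selection in Online Learning:** Additive costs are known under separability [1,2], and oracle rates are known under gap or diminishing-returns conditions [6,8,10]. Foster, Krishnamurthy and Luo [9] exploit the fact that testing can be cheaper than learning, in linear contextual bandits with an eigenvalue condition. Zhu and Nowak [11] prove a trade-off $BB'\gtrsim dT$ between the regrets on two nested linear classes. This excludes the rate $\sqrt{d_*T}$ but allows $d_*\sqrt T$. Marinov and Zimmert [12] prove a related trade-off for policy classes. Theorem 2 follows the same two-class template and gains a second factor of $d$.

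**Average-Reward RL:** For a known family, the diameter in the bounds of [13] can be replaced by the bias span [14], also under function approximation [16]. Linear mixtures require regret $\Omega(d\sqrt T)$ even at constant diameter [15]. Existing selection methods for a single trajectory pay multiplicative factors in the complexity or the number of candidates [17,18]. Zamir, Zurek and Chen [19] show that not knowing the *span* increases the burn-in cost in tabular MDPs. In our lower bound the span is known.

**Tools:** Eluder dimension and the bucket argument come from [4], and its version over distributions comes from [20]. Optimism with value-targeted predictions follows [3]. Our heavy-tailed audits are a form of Levin's work investment strategy [21]. Lemma 2 uses likelihoods and total variance in the spirit of [22].

## 2 Model Selection in Average-Reward MDPs

An MDP has a state space $\mathcal S$, an action space $\mathcal A$, a known reward $r:\mathcal S\times\mathcal A\to[0,1]$ and an unknown kernel $P^*$. At step $t$ the learner sees $s_t$, chooses $a_t$, earns $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim P^*(\cdot|s_t,a_t)$. All kernels have densities with respect to a fixed measure.

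**Assumption 1 (Bounded span).** There is a known $c\ge1$ such that each kernel $P$ has a gain $\rho_P\in[0,1]$ and a bias $h_P:\mathcal S\to[0,c]$ with
$$\rho_P+h_P(s)=\max_a\{r(s,a)+(Ph_P)(s,a)\}.$$
The maximum is attained by a policy $\pi_P$.

**Regret:** With $\rho^*=\rho_{P^*}$, the regret is $\mathcal R_T=T\rho^*-\sum_{t\le T}r_t$.

### 2.1 Model Selection Objective

We are given $\mathcal P_1\subset\dots\subset\mathcal P_M$, with $P^*\in\mathcal P_{m^*}$ for an unknown $m^*$. We assume nothing about the distance from $P^*$ to $\mathcal P_{m^*-1}$.

**Assumption 2 (Return time).** There are a known state $s_\circ$ and a known integer $D\ge1$ such that each kernel $P$ has a stationary policy $\sigma_P$ whose expected hitting time $W_P(s)$ of $s_\circ$ is at most $D$ from every state $s$.

This holds if the diameter is at most $D$. The policy $\sigma_{P^*}$ is unknown. We allow $D=\infty$, which makes the assumption void. Only $P^*$ really needs to satisfy the two assumptions, since kernels that violate them can be discarded.

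Let $\mathcal V_m=\{h_P/c,\;W_P/D:P\in\mathcal P_m\}$, omitting $W_P/D$ if $D=\infty$. Let $\mathcal M_m$ be the class of maps
$$\mu\mapsto\int(PV)(s,a)\,d\mu(s,a,V),\qquad P\in\mathcal P_m,$$
defined on finitely supported nonnegative measures $\mu$ of mass at most one on $\mathcal S\times\mathcal A\times\mathcal V_m$.

**Definition 1 (Complexity).** A sequence $\mu_1,\dots,\mu_n$ is *$x$-eluding* if for every $j$ there are $f,f'\in\mathcal M_m$ with
$$\sum_{i<j}(f-f')(\mu_i)^2\le x^2\quad\text{and}\quad|(f-f')(\mu_j)|>x.$$
The complexities $d_1\le\dots\le d_M$ are known numbers, each at least $\iota$, such that:

- every $x$-eluding sequence for $\mathcal M_m$ with $x\ge T^{-2}$ has length at most $d_m$;
- $\mathcal P_m$ contains a $(\delta/T)$-cover of itself in $\|\cdot\|_{\infty,1}$ of size at most $e^{d_m}$.

We write $d_*=d_{m^*}$.

*Linear mixtures:* Suppose that $\mathcal P_m$ spans a linear space of dimension $d$. It lies in the unit ball of $\|\cdot\|_{\infty,1}$, and every $\mu$ acts on it as a linear functional of norm at most one. A volume bound, John's theorem and the eluder bound for linear classes [4] show that we may take $d_m=O(d\log(dT/\delta))$.

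*Episodic MDPs:* Take an MDP with horizon $H$ and a fixed initial state $s_1$. Add the step index $j$ to the state, and move to $(s_1,1)$ after step $H$. Then $\rho_P=V^*_{P,1}(s_1)/H$, and the function $V^*_{P,j}(s)-(H-j+1)\rho_P$ is a bias of span at most $H$. Both assumptions hold with $c=D=H$.

### 2.2 Algorithm: Audited Model Selection (`AMS`)

*Preparation.* For each power of two $d\le2T$, keep the largest family with $d_m\le d$, if there is one, and assign it complexity $d$. Replace each kept family by the union of its cover and the covers of the kept families before it. After relabelling, the families are finite and nested, with
$$M\le\iota,\qquad d_{m+1}=2d_m,\qquad\ln|\mathcal P_m|\le2d_m.$$

*Two tests.* Every step is either a *working* step or a *return* step. In a working step the learner follows $\pi_Q$ for some kernel $Q$, and we write $h_t=h_Q$. For a set $Z$ of working steps, put
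$$f_P(Z)=\sum_{t\in Z}(Ph_t)(s_t,a_t),\qquad y(Z)=\sum_{t\in Z}h_t(s_{t+1}).$$
Let $\Lambda_P$ be the likelihood under $P$ of all transitions seen so far. A kernel $P$ is permanently *refuted* as soon as one of the following holds.

- **(T1)** $\sum_m\frac1{M|\mathcal P_m|}\sum_{P'\in\mathcal P_m}\Lambda_{P'}>\Lambda_P/\delta$.
- **(T2)** $|f_P(Z)-y(Z)|>c\sqrt{\iota|Z|}$ for some set $Z$ of consecutive working steps, ignoring any return steps between them.

*Returning.* Let $\mathcal P_m$ be the current family. To return to $s_\circ$, the learner makes *attempts* until it arrives. An attempt picks an unrefuted $P\in\mathcal P_m$ and follows $\sigma_P$ until it reaches $s_\circ$ or has used $12D$ steps.

*The Base Algorithm.* The routine `Seek` tries to earn a target reward $g$ per step. It is optimistic over a family $\mathcal P_k$ with $k\ge m$, but centres its confidence set at a member of $\mathcal P_m$. For a large absolute constant $C_1$, put
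$$B_m=c\,d_m\sqrt T,\qquad b=\frac{B_m}{C_1\iota d_k}.$$
There are two modes, each with a charge $\kappa$ and a tolerance $\varepsilon$.

| Mode | $\kappa$ | $\varepsilon$ |
|---|---|---|
| direct | $c$ | $C_1c^2d_k/b$ |
| audit | $c+48D$ | $C_1c^2(\iota d_m/b+\kappa d_k/b^2)$ |

A mode is *admissible* if $b\ge4\kappa$. In that case let $K=\lfloor b/(4\kappa)\rfloor$ and $\ell=\lceil6\kappa/\varepsilon\rceil$. Play is organized as follows.

- The *deficit* of a stretch of play is $\kappa$ for each block started, plus $g-r_t$ for each working step.
- A *block* follows $\pi_Q$ for $\ell$ steps. It is cut short once its own deficit exceeds $2b$. In audit mode, each block begins with a return to $s_\circ$.
- A *run* repeats blocks until $K$ have been played, or until the run's deficit at the end of a block lies outside $[-b,b]$. The run is *lost* if its final deficit is positive.

> **Algorithm 1: `Seek`$(m,k,g,n,\text{mode})$**
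>
> Set $\mathcal Z=\emptyset$ and repeat:
> 1. Pick any unrefuted $P\in\mathcal P_m$.
> 2. Pick $Q\in\mathcal P_k$ maximizing $\rho_Q$ subject to $\sum_{Z\in\mathcal Z}(f_Q-f_P)(Z)^2\le(b/10)^2$.
> 3. Play one run with $\pi_Q$, called the *trial*. If it is lost, add its set of working steps to $\mathcal Z$.
> 4. In audit mode, if the trial was lost, draw an integer $R$ with $\mathbb P(R\ge j)=1/j$ for all $j\ge1$. Keep playing runs with $\pi_Q$ until $R$ more are lost. These runs form the *audit*.
>
> The call *fails* and stops as soon as its deficit exceeds $B_m$. It *succeeds* and stops after $n$ working steps without failure.

To see the purpose of step 4, suppose that the squared error of $P$ on a run is a fraction $1/j$ of the noise variance. One run cannot reveal this error, but $j$ repetitions can, and they occur with probability $1/j$. So the chance of catching an error is proportional to its square, however small the error is. The audits increase the cost only by a logarithmic factor.

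*Our Approach.* The outer loop searches for the highest target that can be met.

> **Algorithm 2: Audited Model Selection (`AMS`)**
>
> For stages $m=1,2,\dots$, set $u=w=1$ and repeat:
> 1. Set $g=u-w$ and $n=\lceil B_m/w\rceil$.
> 2. For every $k\ge m$ and every admissible mode, call `Seek`$(m,k,g,n,\text{mode})$ $\iota$ times. Stop at the first success. We call this a *round*.
> 3. If some call succeeded, set $w\leftarrow w/2$. Otherwise set $u\leftarrow g$.
>
> Stage $m$ ends when an unrefuted member of $\mathcal P_m$ is requested and none exists.

Everything stops after $T$ steps. If no family or no admissible mode is available, the learner acts arbitrarily.

### 2.3 Performance Guarantee of `AMS`

Appendix A.1 shows that we may take $P^*$ to belong to the finite family $\mathcal P_{m^*}$. The main lemma says that any surviving member of a small family is an accurate centre, even when that family is wrong.

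**Lemma 1 (Guarantee of `Seek`).** There is an event $\mathcal G$ of probability at least $1-3\delta$ on which $P^*$ is never refuted, and which has the following property. Consider a call in an admissible mode with $m\le k=m^*$, $\varepsilon\le1$ and $g\le\rho^*-\varepsilon$. The call has an *exceptional event*, determined by the end of the call, whose probability given the past is at most $1/2$. On $\mathcal G$ and outside the exceptional event:

(a) every $P$ picked in step 1 satisfies $\sum_{Z\in\mathcal Z}(f_P-f_{P^*})(Z)^2\le(b/10)^2$;

(b) the call does not fail.

The tolerance in direct mode is about $c^2d_*^2/B_m$. Audits reduce its leading term to about $c^2d_md_*/B_m=c\,d_*/\sqrt T$, which is the oracle's accuracy at every stage $m$.

**Theorem 1 (Cumulative regret of `AMS`).** Under Assumptions 1 and 2, with probability at least $1-6\delta$,
$$\mathcal R_T\le C\iota^5\Big(c\,d_*\sqrt T+\min\big\{d_*^3(c+D),\;c\,d_*^2\sqrt T\big\}\Big).$$
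If audit mode is disabled, Assumption 2 is not needed and the bound is $C\iota^5c\,d_*^2\sqrt T/d_1$.

**Remark 1 (Cost of model selection).** Applied to the single family $\mathcal P_{m^*}$, the second statement gives the oracle rate $\tilde O(c\,d_*\sqrt T)$, with no dependence on $D$. The cost of not knowing $m^*$ is therefore additive. For linear mixtures it is polylogarithmic in $T$.

**Remark 2 (The episodic case).** For episodes of length $H$, the bound is $\tilde O(Hd_*\sqrt T+Hd_*^3)$. It also holds for the pseudo-regret, by Azuma's inequality. For linear mixtures, the leading term is that of [1] up to logarithms. The separation margin and the entropy of $\mathcal P_M$ no longer appear.

## 3 Model Selection in MDPs with Large Diameter

### 3.1 An MDP That Cancels Evidence

Fix $d\ge1$, $D\ge4$ and $\Delta\in(0,1/12]$, and let $\Theta=\{\pm d^{-1/2}\}^d$. A state is a pair $(\omega,y)$, where $y\in\{0,1\}$ and the *record* $\omega$ is a sequence of at most $T$ elements of $\Theta\times\{0,1\}$. The reward is $y$, and the initial state is $(\emptyset,0)$.

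We define a kernel $P_0$ and kernels $P_\theta$ for $\theta\in\Theta$. There are three kinds of action.

- **Safe.** The record is unchanged, and the next bit is Bernoulli$(1/2+\Delta/2)$.
- **Jump to a state $s$.** With probability $1/D$ the jump succeeds and the next state is $s$. Otherwise the next state is $(\omega,0)$.
- **Probe $q\in\Theta$.** A bit $y'$ is drawn, and $(q,y')$ is appended to the record unless it is full. Under $P_0$ the bit is fair. Under $P_\theta$ its mean is
$$\frac12+\Delta\,\frac{\langle\theta,q\rangle-\alpha}{1-\alpha},\qquad\alpha=\min\Big\{\langle\bar\theta(\omega),q\rangle,\frac12\Big\}.\tag{1}$$

Here $\bar\theta(\omega)$ is the posterior mean of a uniformly distributed $\theta$ given the probes in $\omega$. It is well defined by induction on the length of $\omega$. The fraction in (1) lies in $[-3,1]$ and equals $1$ when $q=\theta$.

Take $\mathcal P_1=\{P_0\}$ and $\mathcal P_2=\mathcal P_1\cup\{P_\theta:\theta\in\Theta\}$. Since $P_\theta$ is affine in $\theta$, the family $\mathcal P_2$ spans a space of dimension at most $d+2$. The jumps make the diameter at most $D$.

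At every state, the largest possible mean of the next bit is $1/2+\Delta/2$ under $P_0$ and $1/2+\Delta$ under $P_\theta$. These are the gains, and $h(\omega,y)=y$ is a bias for every kernel. Thus $c=1$.

### 3.2 Lower Bound for Every Algorithm

**Theorem 2.** Let $D\ge4$ and $0<B\le D/32$, and take $\Delta=\min\{1/12,\;2^{-15}d^2/B\}$. If an algorithm has $\mathbb E\,\mathcal R_T\le B$ under $P_0$, then under some $P_\theta$ it has
$$\mathbb E\,\mathcal R_T\ge2^{-17}\min\{T,\;d^2T/B\}.$$

Suppose that $D$ exceeds $\sqrt T$ by a sufficient polylogarithmic factor. Matching the oracle on $\mathcal P_1$ then forces regret $\tilde\Omega(\min\{T,d^2\sqrt T\})$ on $\mathcal P_2$. So the second term of the minimum in Theorem 1 is tight. The first term has the optimal power of $D$:

**Corollary 1.** Let $0\le\gamma<1$ and $p\ge0$. No algorithm has expected regret at most $\mathrm{polylog}(T)\,(d_*\sqrt T+d_*^pD^\gamma)$ on all nested linear mixture problems with bias span one and diameter at most $D$.

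## 4 Conclusion

An additive cost of model selection requires neither separability nor resets. The cost is linear in the time needed to return to a fixed state, although a learner that knows the correct family does not pay for this time. We have not determined the best power of $d_*$ in the additive term or the best dependence on $c$. We also do not know whether the ordinary eluder dimension can replace the averaged one for nonlinear families.

---

# Supplementary Material

## A Proof of the Upper Bound

### A.1 Reductions and the Event $\mathcal G$

Since $\mathcal R_T\le T$, we may assume that the bound in Theorem 1 is less than $T$. In particular, $c\,d_*\le\sqrt T/C$ and $T\ge48$. The preparation step at most doubles $d_*$.

Let $\tilde P$ be a cover element within $\delta/T$ of $P^*$. The laws of the $T$-step interaction under the two kernels differ by at most $\delta$ in total variation. Moreover,
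$$r(s,a)+(P^*h_{\tilde P})(s,a)\le\rho_{\tilde P}+h_{\tilde P}(s)+c\delta/T\quad\text{for all }s,a,$$
which implies $\rho^*\le\rho_{\tilde P}+c\delta/T$. At a cost of $\delta$ in probability and $c$ in regret, we therefore assume $P^*=\tilde P$.

Define
$$\mathrm{Hel}_t^2(P)=\int\Big(\sqrt{P(\cdot|s_t,a_t)}-\sqrt{P^*(\cdot|s_t,a_t)}\Big)^2.$$
Let $\mathcal G$ be the event that the following three statements hold at all times.

1. $P^*$ does not trigger (T1).
2. Every $P\in\mathcal P_{m^*}$ satisfies $\sum_t\mathrm{Hel}_t^2(P)\le\ln(\Lambda_{P^*}/\Lambda_P)+2\ln(|\mathcal P_{m^*}|/\delta)$.
3. Every set $Z$ of consecutive working steps satisfies $|f_{P^*}(Z)-y(Z)|\le c\sqrt{\iota|Z|}$, and the same holds with $h_{P^*}$ in place of each $h_t$.

Each statement fails with probability at most $\delta$. For the first, apply Ville's inequality to the mixture likelihood divided by $\Lambda_{P^*}$. For the second, apply it to the supermartingales $\sqrt{\Lambda_P/\Lambda_{P^*}}\exp(\frac12\sum_t\mathrm{Hel}_t^2(P))$. For the third, use the Azuma–Hoeffding inequality and a union bound over at most $T^2$ intervals.

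On $\mathcal G$ the kernel $P^*$ is never refuted, so only stages $m\le m^*$ occur. An unrefuted $P\in\mathcal P_{m^*}$ has $\Lambda_{P^*}/\Lambda_P\le M|\mathcal P_{m^*}|/\delta$. Consequently, over the steps taken so far,
$$\sum_t\mathrm{Hel}_t^2(P)\lesssim d_*,\qquad\sum_{t\text{ working}}\big((P-P^*)h_t\big)(s_t,a_t)^2\lesssim c^2d_*.\tag{2}$$
The second bound holds because total variation is at most $\mathrm{Hel}_t$. By (T2), the same $P$ satisfies
$$|(f_P-f_{P^*})(Z)|\le2c\sqrt{\iota|Z|}\tag{3}$$
for every past set $Z$ of consecutive working steps.

### A.2 The Time Spent Returning

**Lemma 2.** On $\mathcal G$, except with probability $\delta$, the number of return steps is at most $48DN_{\rm a}+C\iota d_*^2D$, where $N_{\rm a}$ is the number of blocks started in audit mode.

*Proof.* Audit mode is admissible only if $D\le b\le c\sqrt T$, so we may assume $D\le T$.

*One attempt.* Fix an attempt with kernel $P$ and write $W=W_P$. Thus $W(s_t)=1+(PW)(s_t,a_t)$ during the attempt. Put
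$$e_t=|((P-P^*)W)(s_t,a_t)|\le D,\qquad v_t=\mathrm{Var}_{P^*}\big(W(s_{t+1})\mid s_t,a_t\big).$$
Number the steps of the att from $1$. Let $\tau$ be its last step, or the first step at which $\sum e_t\ge D$ if that comes earlier. Then $\sum_{t\le\tau}e_t\le2D$.

The drift of $W(s_t)$ is at most $-1+e_t$, so $\mathbb E\tau\le3D$. Also,
$$W(s_t)^2-(P^*W)(s_t,a_t)^2\le2D(1+e_t).$$
Telescoping $W^2$ therefore gives $\mathbb E\sum_{t\le\tau}v_t\le D^2+2D(3D+2D)=11D^2$.

Call the attempt *informative* if $\sum_{t\le\tau}e_t\ge D$ and $\sum_{t\le\tau}v_t\le44D^2$. By Markov's inequality, with conditional probability at least $1/2$ we have both $\tau<12D$ and $\sum_{t\le\tau}v_t\le44D^2$. In that case the attempt reaches $s_\circ$ or is informative.

*Counting informative attempts.* In an informative attempt, call a step $t\le\tau$ *heavy* if $e_t>1/48$ and $v_t\le176De_t$. Steps that violate the first condition contribute at most $D/4$ to $\sum e_t$, and so do steps that violate the second. Heavy steps thus contribute at least $D/2$.

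Fix $x=2^j/48<D$ with $j\ge0$. Consider, in time order, all heavy steps with $e_t\in(x,2x]$. Each attempt has at most $2D/x$ of them. Write $P_t$ and $W_t$ for the kernel and hitting-time function used at step $t$. Place step $t$ in the first bucket that contains no step of the same attempt and whose members $i$ satisfy
$$\sum_i\big((P_t-P^*)W_i\big)(s_i,a_i)^2\le x^2.\tag{4}$$
Each bucket is an $(x/D)$-eluding sequence of point masses, so it has at most $d_*$ members.

To count the buckets, use the identity $p-p^*=(\sqrt p-\sqrt{p^*})^2+2\sqrt{p^*}(\sqrt p-\sqrt{p^*})$ for densities. Integrating it against $W_i-P^*W_i$ gives
$$|((P_t-P^*)W_i)(s_i,a_i)|\le D\,\mathrm{Hel}_i^2(P_t)+2\sqrt{v_i}\,\mathrm{Hel}_i(P_t).$$
Suppose that a bucket of steps from earlier attempts violates (4), and let $\eta$ be the sum of $\mathrm{Hel}_i^2(P_t)$ over that bucket. Since $v_i\le352Dx$, we get
$$x<D\eta+2\sqrt{352Dx\eta},$$
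and hence $\eta\gtrsim x/D$. The kernel $P_t$ was unrefuted when its attempt began, so (2) allows at most $Cd_*D/x$ such buckets.

There are therefore $O(d_*D/x)$ buckets in all, and the heavy steps at scale $x$ have $\sum e_t\lesssim d_*^2D$. Summing over the $O(\iota)$ scales shows that there are $O(\iota d_*^2)$ informative attempts.

*Counting all attempts.* Let $G_j$ indicate that attempt $j$ reaches $s_\circ$ or is informative. Given the past, $\mathbb Ee^{1/4-G_j}\le1$. By Ville's inequality, with probability at least $1-\delta$,
$$n\le4\sum_{j\le n}G_j+4\ln(1/\delta)\quad\text{for all }n.$$
At most $N_{\rm a}$ attempts reach $s_\circ$, at most one is cut off by the horizon, and each lasts at most $12D$ steps. The claim follows. ∎

### A.3 The Audit Inequality

Consider an infinite sequence of i.i.d. blocks, where block $i$ carries a real number $X_i$. A fixed stopping rule cuts the sequence into consecutive runs of between $1$ and $K$ blocks. Whether a run is lost is a function of its blocks. Let $N$ be the length of the first run, and put
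$$S=\sum_{i\le N}X_i,\qquad V=\sum_{i\le N}X_i^2.$$
If the first run is lost, its audit consists of the following runs until $R$ more are lost. Here $R$ is independent of the blocks and $\mathbb P(R\ge j)=1/j$.

For $a>0$, let $\mathcal E$ be the event that the first run is lost and that, for some $n\ge1$, the audit has at least $n$ blocks and
$$|X_{N+1}+\dots+X_{N+n}|\ge\tfrac a2\sqrt{n/K}.$$

**Lemma 3.** $\ \mathbb E\big[\mathbf 1_{\rm lost}\min\{1,S^2/a^2\}\big]\le605\,\mathbb E\min\{1,V/a^2\}+24\,\mathbb P(\mathcal E)$.

*Proof.* Rescale so that $a=1$, and assume $\mathbb P(\text{lost})>0$. Put
$$q=\mathbb E\min\{1,V\},\qquad\eta=\mathbb E\min\{1,X_1^2\},\qquad X_i'=X_i\mathbf 1\{|X_i|<1\},\qquad x=\mathbb EX_1'.$$
Let $N'$ be the smaller of $N$ and the first $n$ with $\sum_{i\le n}\min\{1,X_i^2\}\ge1$. This sum, stopped at $N'$, is at most $2\min\{1,V\}$. Wald's identity gives
$$\eta\,\mathbb EN'\le2q.\tag{5}$$
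If $\eta=0$, then $S=0$. If $\eta>1/100$, then $q>1/200$ and the claim is trivial. So assume $0<\eta\le1/100$, and put
$$K'=\min\{K,1/(100\eta)\},\qquad z=K'x^2.$$

By (5), $\mathbb P(N'>K')\le200q$. By (5) and Wald's second identity, the sum $Y=\sum_{i\le N'}(X_i'-x)$ satisfies $\mathbb EY^2\le2q$. On the event $\{V<1,\ N'\le K'\}$ we have $N'=N$ and $S=N'x+Y$, so $S^2\le2zN'+2Y^2$. Since $\mathbb P(V\ge1)\le q$, it follows that
$$\mathbb E\big[\mathbf 1_{\rm lost}\min\{1,S^2\}\big]\le205q+2\,\mathbb E\big[\mathbf 1_{\rm lost}\min\{1,zN'\}\big].\tag{6}$$
If $z\le100\eta$, the last expectation is at most $200q$ by (5), and we are done.

Suppose instead that $z>100\eta$. Let $n=\lceil1/z\rceil$, so that $nx^2\ge1/K'$ and $n\eta\le0.02$. Condition on the first run being lost. The later blocks are still i.i.d.

Among the first $n$ of them, the probability that some $X_i$ differs from $X_i'$ is at most $0.02$. By Chebyshev's inequality, the probability that their truncated sum differs from $nx$ by more than $n|x|/2$ is at most
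$$\frac{4\eta}{nx^2}\le4\eta K'\le0.04.$$
So with probability at least $0.94$, their sum has absolute value at least $n|x|/2\ge\frac12\sqrt{n/K}$.

It remains to see that the audit is long enough. Put $p=\mathbb E[\min\{1,zN\}\mid\text{lost}]$ and $j=\lceil8/p\rceil\le9/p$. The lengths $N_1,\dots,N_j$ of the next $j$ lost runs are i.i.d., with the law of $N$ given loss.

The variable $\sum_i\min\{1,zN_i\}$ has mean at least $8$ and variance at most its mean. It is therefore at least $1$ with probability at least $41/49$, and in that case $\sum_iN_i\ge n$. Independently of the blocks, $R\ge j$ with probability $1/j$. Hence
$$\mathbb P(\mathcal E\mid\text{lost})\ge\frac p9\Big(0.94-\frac8{49}\Big)\ge\frac p{12}.$$
The last expectation in (6) is at most $p\,\mathbb P(\text{lost})\le12\,\mathbb P(\mathcal E)$. ∎

### A.4 Proof of Lemma 1

Admissibility and $\varepsilon\le1$ give
$$b/8\le K\kappa\le b/4,\qquad\ell\le7\kappa/\varepsilon,\qquad K\ell\le2b/\varepsilon.\tag{7}$$

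*Part (a), direct mode.* The sets in $\mathcal Z$ are disjoint and have at most $K\ell$ elements each. By Cauchy–Schwarz and (2),
$$\sum_{Z\in\mathcal Z}(f_P-f_{P^*})(Z)^2\lesssim K\ell c^2d_*\le2b^2/C_1.$$
This proves (a) when $C_1$ is large.

*Part (a), audit mode.* Fix $P\in\mathcal P_m$ and an iteration $j$ of Algorithm 1. The working steps of each block start at $s_\circ$, follow the same policy, and stop by a rule that depends only on that block. Given the past, the blocks of the iteration are therefore i.i.d. We regard them as an initial segment of an infinite sequence drawn when the iteration starts.

Apply Lemma 3 with $a=5c\sqrt{\iota K\ell}$, and with $X_i$ equal to the value of $f_P-f_{P^*}$ on block $i$. Define
$$U_j=\mathbf 1_{\rm lost}\min\{1,S_j^2/a^2\},\qquad U_j'=\max\big\{\min\{1,V_j/a^2\},\,\mathbf 1_{\mathcal E_j}\big\}.$$
Given the past, $\mathbb EU_j\le C_0\,\mathbb EU_j'$ with $C_0=629$. For $u,v\in[0,1]$ we have $e^{u-v}\le1+2u-v/2$. It follows that
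$$\exp\sum_{i\le j}\Big(\frac{U_i}{4C_0}-U_i'\Big)$$
is a supermartingale. By Ville's inequality and a union bound, with probability at least $3/4$,
$$\sum_{i\le j}U_i\le4C_0\Big(\sum_{i\le j}U_i'+\ln(4|\mathcal P_m|)\Big)\tag{8}$$
for all $P\in\mathcal P_m$ and all completed iterations $j$.

Now work on $\mathcal G$, and let $P$ be unrefuted after iteration $j$. Three facts follow.

- By (3), $|S_i|\le a$ for every $i\le j$.
- No $\mathcal E_i$ with $i\le j$ has occurred. It would give an error of at least $2.5c\sqrt{\iota n\ell}$ on at most $n\ell$ consecutive working steps, contrary to (3).
- By Cauchy–Schwarz within each block and (2), $\sum_{i\le j}V_i\lesssim\ell c^2d_*$.

Multiplying (8) by $a^2$ and using (7), we obtain
$$\sum_{Z\in\mathcal Z}(f_P-f_{P^*})(Z)^2\lesssim\ell c^2d_*+a^2d_m\lesssim\frac{c^2(\kappa d_*+\iota bd_m)}{\varepsilon}=\frac{b^2}{C_1}.$$
This proves (a) when $C_1$ is large.

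*Part (b).* By (a), $P^*$ is feasible in step 2. The chosen kernel $Q$ therefore satisfies $\rho_Q\ge\rho^*\ge g+\varepsilon$. By the triangle inequality, it also satisfies
$$\sum_{Z\in\mathcal Z}(f_Q-f_{P^*})(Z)^2\le(b/5)^2.\tag{9}$$
Along $\pi_Q$, the Bellman equation reads
$$(Qh_Q)(s_t,a_t)-h_Q(s_{t+1})=\rho_Q-r_t+h_Q(s_t)-h_Q(s_{t+1}).$$
Sum this over a lost trial with working steps $Z$ and deficit $A>0$. Each block contributes a charge $\kappa$ and a boundary term of size at most $c\le\kappa$. Hence
$$f_Q(Z)-y(Z)\ge A+\varepsilon|Z|-2K\kappa.$$

If $A>b$, the right side is at least $b/2$ by (7). If $A\le b$, the run has $K$ blocks. None was cut short, because a cut block raises the run's deficit from at least $-b$ to more than $b$. So $|Z|=K\ell$, and the right side is at least $4K\kappa\ge b/2$.

In both modes $\varepsilon\ge C_1c^2\iota/b$, so $c\sqrt{\iota K\ell}\le b/4$. On $\mathcal G$ we conclude that
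$$(f_Q-f_{P^*})(Z)\ge b/4>b/5.$$
To each lost trial, associate the measure that puts mass $1/T$ on $(s_t,a_t,h_t/c)$ for each $t\in Z$. By (9) and the last display, these measures form a $b/(5cT)$-eluding sequence. Thus at most $d_*$ trials are lost.

Let $R_1,\dots,R_{d_*}$ be the first $d_*$ draws of $R$. With probability at least $7/8$, none exceeds $8d_*$. Also, $\mathbb E\min\{R,8d_*\}\le1+\ln(8d_*)$. By Markov's inequality, with probability at least $3/4$,
$$\sum_{i\le d_*}R_i\le8d_*(1+\ln(8d_*)).\tag{10}$$
Define the exceptional event as a violation of (8), or of (10) by the draws actually made. It has probability at most $1/2$.

Outside this event, $O(\iota d_*)$ runs are lost in total. The deficit of a run never exceeds $3b+1\le4b$, and a completed run that is not lost has nonpositive deficit. So the deficit of the call stays below $C\iota d_*b$, which is at most $B_m$ when $C_1$ is large. ∎

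### A.5 Regret Bound of `AMS` (Proof of Theorem 1)

*The tolerance.* Let $\kappa_{\rm a}=c+48D$. At a stage $m\le m^*$, the two tolerances for $k=m^*$ satisfy
$$\varepsilon_{\rm direct}T\lesssim\frac{\iota c\,d_*^2\sqrt T}{d_m},\qquad\varepsilon_{\rm audit}T\lesssim\iota^2\big(c\,d_*\sqrt T+d_*^3\kappa_{\rm a}\big).$$
If audit mode is inadmissible, then $c\,d_m\sqrt T\lesssim\iota d_*\kappa_{\rm a}$, which gives $\varepsilon_{\rm direct}T\lesssim\iota^2d_*^3\kappa_{\rm a}$. Define $\bar\varepsilon$ by
$$\bar\varepsilon T=C\iota^2\Big(c\,d_*\sqrt T+\min\{d_*^3(c+D),\;c\,d_*^2\sqrt T\}\Big).$$
By A.1 we may assume $\bar\varepsilon\le1$. Direct mode is admissible whenever its tolerance is at most one. So every stage has an admissible mode for $k=m^*$ with $\varepsilon\le\bar\varepsilon$.

Every call takes at least one step, so there are at most $T$ rounds. By Lemma 1, a round with $g\le\rho^*-\bar\varepsilon$ can fail on $\mathcal G$ only if $\iota$ successive calls are exceptional. Except with probability $T2^{-\iota}\le\delta$, we therefore have
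$$\rho^*<g+\bar\varepsilon\quad\text{for every failed round.}\tag{11}$$
In particular, $\rho^*\le u+\bar\varepsilon$ at all times.

*The number of rounds.* Fix a stage and write $B=B_m$. We claim that $\rho^*\ge u-6w$ whenever a width $w$ is first used. This is clear for $w=1$.

Otherwise a call has just succeeded with target $u-2w$ and $n\ge B/(2w)$ working steps. Its deficit is at most $B$, so its rewards satisfy
$$\sum r_t\ge n(u-2w)+\text{charges}-B.$$
On the other hand, the Bellman equation for $P^*$ and the event $\mathcal G$ give
$$\sum r_t\le n\rho^*+c\cdot\#\{\text{blocks}\}+c\sqrt{\iota n}\le n\rho^*+\text{charges}+B.$$
Hence $\rho^*\ge u-2w-2B/n\ge u-6w$, as claimed.

Each failed round lowers $u$ by $w$. By (11), at most $7+\bar\varepsilon/w$ rounds use width $w$. Every width that is used satisfies $w\ge B/(2T)$, because the preceding success took at least $B/(2w)$ steps. Summing over the widths, the stage has $O(\iota+\bar\varepsilon T/B)$ rounds.

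*The regret.* A call ends with deficit at most $2B$. If it has $n'\le\lceil B/w\rceil$ working steps, then
$$\text{charges}+\sum_{t\text{ working}}(\rho^*-r_t)\le2B+(w+\bar\varepsilon)n'\le4B+\bar\varepsilon n'.$$
A round has at most $2M\iota\le2\iota^2$ calls. A return step has regret at most one, and by Lemma 2 the charges pay for all but $C\iota d_*^2D$ return steps. Summing over stages,
$$\mathcal R_T\lesssim\sum_{m\le m^*}\iota^2(\iota B_m+\bar\varepsilon T)+\iota d_*^2D\cdot\mathbf 1\{\text{audit mode is used}\}.$$
We have $\sum_{m\le m^*}B_m\le2c\,d_*\sqrt T$ and $m^*\le\iota$. Audit mode is used only if $D\le c\sqrt T$, so the last term is at most $\bar\varepsilon T$. Thus $\mathcal R_T\lesssim\iota^3\bar\varepsilon T$, which is the first bound.

The failure probability is at most $6\delta$: one $\delta$ from the cover, three from $\mathcal G$, one from Lemma 2 and one from (11).

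If audit mode is disabled, there are no return steps. The same argument with $\bar\varepsilon T=C\iota c\,d_*^2\sqrt T/d_1$ gives the second bound. ∎

## B Proof of the Lower Bound

### B.1 Proof of Theorem 2

Define the *gap* of a step as the optimal gain minus the mean of the next bit under the true kernel. Gaps are nonnegative and at most the gain. Since the initial bit is $0$, the expected regret is at least the expected sum of the $T$ gaps.

Let $\mathbb P_0$ be the law of the interaction under $P_0$. Let $\bar{\mathbb P}$ be its law under $P_\theta$ with $\theta$ uniform. We include in the transcript whether each jump succeeded. Put $n=\lfloor16B/\Delta\rfloor$, and let $\tau$ be the first step at which one of the following happens:

1. a jump succeeds;
2. probe number $n+1$ is made;
3. the posterior mean of $\theta$ after the step has norm greater than $1/2$.

*The two laws agree through step $\tau$.* At the start of any step $t\le\tau$, no jump has succeeded. So $\bar\theta(\omega)$ is the true posterior mean, and its norm is at most $1/2$. Hence $\alpha=\langle\bar\theta(\omega),q\rangle$ in (1).

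Averaging (1) over the posterior shows that every probe returns a fair bit under $\bar{\mathbb P}$, exactly as under $\mathbb P_0$. The other actions do not depend on the kernel. The transcripts through step $\tau$ therefore have the same law, and we may bound each cause of stopping under either measure.

*The first two causes.* Under $P_0$, a jump has gap at least $1/4$ and a probe has gap $\Delta/2$. The expected numbers of jumps and probes are thus at most $4B$ and $2B/\Delta$. The first cause has probability at most $4B/D\le1/8$. By Markov's inequality, the second has probability at most $1/8$.

*The third cause.* Stop the transcript at the earliest of step $\tau$, step $T$ and the $n$-th probe. Let $\hat\theta$ be the posterior mean at that time.

Flipping one coordinate of $\theta$ changes (1) by at most $4\Delta/d$, and all the means in (1) lie in $[1/4,3/4]$. By the chain rule, the KL divergence between the stopped transcripts under two such parameters is at most
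$$n\cdot\frac{(4\Delta/d)^2}{3/16}\le\frac{86n\Delta^2}{d^2}.$$
By convexity, the same bound holds for the laws $p_+$ and $p_-$ of the stopped transcript given the sign of $\theta_i$. Therefore
$$\bar{\mathbb E}\,\hat\theta_i^2=\frac1d\sum\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\frac1d\sum\big(\sqrt{p_+}-\sqrt{p_-}\big)^2\le\frac{\mathrm{KL}(p_+\|p_-)}d.$$
Summing over $i$ and applying Markov's inequality gives
$$\bar{\mathbb P}\big(\|\hat\theta\|>1/2\big)\le\frac{344n\Delta^2}{d^2}\le\frac{5504B\Delta}{d^2}\le\frac14.$$

*Conclusion.* We have shown that $\bar{\mathbb P}(\tau>T)\ge1/2$. At every step $t\le\tau$, the next bit has conditional mean at most $1/2+\Delta/2$ given the transcript, whichever action is taken. Every $P_\theta$ has gain $1/2+\Delta$. Since all gaps are nonnegative,
$$\bar{\mathbb E}\,\mathcal R_T\ge\frac\Delta2\sum_{t\le T}\bar{\mathbb P}(\tau\ge t)\ge\frac{\Delta T}4\ge2^{-17}\min\{T,\;d^2T/B\}.$$
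Some $\theta$ attains at least this average. ∎

### B.2 Proof of Corollary 1

Choose $a\in(0,1/3)$ with $pa+\gamma(1+a)/2\le1/2$. Apply Theorem 2 with
$$d=\lceil T^a\rceil,\qquad B=\lceil T^{(1+a)/2}\rceil,\qquad D=32B.$$
On $\mathcal P_1$ the supposed bound is $\tilde O(\sqrt T)$, which is at most $B$ for large $T$. Theorem 2 then forces regret $\Omega(T^{1/2+3a/2})$ on $\mathcal P_2$. The supposed bound on $\mathcal P_2$ is $\tilde O(T^{1/2+a})$, a contradiction. ∎
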